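# Elementary Proofs of a Corrected Identifiability Theorem for Density Deconvolution with Zero-Inflated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Pati, Mallick and Carroll state that three recalls identify their zero-inflated, conditionally heteroscedastic deconvolution model whenever the scaled errors have a nonvanishing characteristic function. This statement is false when an episodic component is present, and we give a counterexample for every number of recalls.

We prove its conclusion under two further conditions. The first is that each consumption probability is a function of the corresponding mean amount on consumption days. The counterexample shows that this cannot simply be dropped. The second asks for finite error variances, bounded scales and bounded mean episodic amounts. It holds in the spline and mixture models that those authors fit, and it is unnecessary with four recalls. The proof uses Fourier uniqueness and a moment recursion in place of operator inversion and spectral theory.

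If one instead assumes the injectivity on which the original argument rests, a short isometry argument shows that three recalls suffice without either condition. We leave open whether the second condition can be removed with three recalls and no injectivity.

**Some Key Words:** Completeness, Conditional heteroscedasticity, Density deconvolution, Identifiability, Zero-inflated data.

**Short/Running Title:** Identifiability for Zero-Inflated Deconvolution

## 1 Introduction

**Problem Statement:** A dietary recall is a noisy measurement of a person's long-term intake. The size of the noise depends on the intake, and foods eaten only on some days also produce exact zeros. Sarkar et al. (2019), henceforth SPMC, proposed a latent variable model with both features. Their Theorem 1 asserts that the law of three recalls determines the latent distribution and the measurement mechanism. We look for an elementary proof of this conclusion.

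**The Theorem and Its Status:** The theorem cannot be proved as printed, because it is false (Proposition 1). We prove two corrected forms with the same conclusion.

- Theorem 1 assumes that the mean consumption-day amount determines the consumption probability. With three recalls it also uses boundedness and variance conditions, which SPMC's fitted models satisfy. With four recalls it does not need them.
- Theorem 2 assumes instead that a single recall is complete for the latent variable. This is the injectivity that SPMC's proof claims to derive.

**Existing Methods and Their Limitations:** SPMC write the law of the recalls in terms of integral operators and appeal to Wiener's theorem for their invertibility. They then take the uniqueness of a spectral decomposition from Hu and Schennach (2008). Wiener's theorem concerns the translates of one function. It does not apply when the scale changes with the location, or when a coordinate is seen only through its sign.

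Completeness remains an assumption in recent extensions of the Hu–Schennach theorem (Guo et al., 2026). Hu (2025) relaxes it for linear factor models with independent errors, and for nonlinear models under high-level conditions.

The closest work without operators is that of Hart and Cañette (2011) on univariate samples with a random location, a random scale and a common error law. Our four-recall argument starts from a device familiar in that setting, which applies Kotlarski's (1967) argument to the logarithms of two disjoint differences. Liu (2018) uses Mellin transforms to recover random scales under normal errors. Recovering a law from its bispectrum is classical (Yellott and Iverson, 1992).

For finite mixtures, results like Theorem 2 appear in Bonhomme et al. (2016) and Vandermeulen and Scott (2019). Our proof of it adapts the uniqueness argument of the Gelfand–Naimark–Segal construction. The counterexample rests on the nonidentifiability of binomial mixtures (Teicher, 1961).

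**Outline of Our Proposed Method:** Conditioning on consumption at every recall removes the zeros. Differences of recalls remove the location, and imaginary powers of these differences separate scale from error. We recover in turn the scales, the errors, the amounts and the probabilities.

With three recalls there are no two disjoint differences. The main step, which we have not seen elsewhere, is to build a statistic whose conditional mean is zero for every subject. Pairing it with the third recall gives a recursion for the even moments of the scale.

**Outline of the Article:** Section 2 gives the model, the counterexample and the theorems. Section 3 discusses their scope. Appendix A proves two lemmas, and Appendices B and C prove the theorems.

## 2 Deconvolution Models

### 2.1 Latent Variable Framework

There are $q$ episodic and $p$ regular components, and $d=q+p$. Products, quotients and absolute values of vectors are taken coordinatewise. A subject has a latent vector $\widetilde X\in\mathbb R^{2q+p}$, from which we define
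$$
P_\ell=\Phi(\widetilde X_\ell)\quad(\ell\le q),\qquad X^+_\ell=\widetilde X_{q+\ell},\qquad V_\ell=s_{q+\ell}(X_\ell^+)\quad(\ell\le d).
$$
These are the consumption probabilities, the mean amounts on consumption days and the error scales. Here $\Phi$ is the standard normal distribution function. The functions $s_{q+\ell}$ are unknown, measurable and positive. Zero scales are treated at the end of Appendix B.

The amounts on occasion $j$ are
$$
W_j=X^++V\epsilon_j,\qquad j=1,\dots,m. \tag{1}
$$
The $\epsilon_j\in\mathbb R^d$ are independent and identically distributed, and are independent of $\widetilde X$. They have mean zero, an unknown density and characteristic function $\varphi$. Their coordinates may be dependent.

Given $\widetilde X$ and all the $\epsilon_j$, the consumption indicators $I_{\ell,j}$, $\ell\le q$, are independent Bernoulli$(P_\ell)$ variables. The observed recall $Y_j$ consists of $I_{\ell,j}$ and $I_{\ell,j}W_{\ell,j}$ for $\ell\le q$, and of $W_{\ell,j}$ for $\ell>q$.

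This is SPMC's model, with $W_j$ and $\epsilon_j$ denoting the last $d$ coordinates of their vectors. Their first $q$ errors are independent standard normal variables, which serve only to generate the indicators.

The long-term intakes $X$ are linked to $\widetilde X$ through arbitrary measurable functions $h_\ell$:
$$
\widetilde X_\ell=h_\ell(X_\ell),\quad X^+_\ell=\frac{X_\ell}{\Phi\{h_\ell(X_\ell)\}}\quad(\ell\le q),\qquad X_\ell^+=X_\ell\quad(\ell>q). \tag{2}
$$
Under (2), $\widetilde X$ has no Lebesgue density if $q\ge1$. We therefore read $f_{\widetilde X}$ as a probability law.

We say that $m$ recalls *identify* a class of models if any two members with the same law of $(Y_1,\dots,Y_m)$ have the same law of $(\widetilde X,Y_1)$. Equivalently, the equation
$$
f_{Y_1,\dots,Y_m}(y_1,\dots,y_m)=\int\prod_{j=1}^m f_{Y_j\mid\widetilde X}(y_j\mid x)\,f_{\widetilde X}(dx)
$$
has at most one solution in the class, up to null sets. Under (2),
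$$
X_\ell=P_\ell X_\ell^+\quad(\ell\le q),\qquad X_\ell=X_\ell^+\quad(\ell>q). \tag{3}
$$
Thus $X$ is a known function of $\widetilde X$, and $f_{\widetilde X}$ always determines $f_X$. This proves the second assertion of SPMC's theorem.

### 2.2 A Counterexample

The first assertion of SPMC's theorem is that three recalls identify the class defined by the following conditions.

**Assumptions 1.** **(A1)** $m\ge3$. **(A2)** The amounts follow (1), and $\varphi$ has no zeros.

**Proposition 1.** *For every $m\ge3$ there are two models satisfying (A1), (A2) and (2) that have the same law of $(Y_1,\dots,Y_m)$, but different $f_{\widetilde X}$ and different $f_X$.*

*Proof.* Take $q=1$, $p=0$, $V=1$ and standard normal errors. Let $X$ take values in $[1/4,3/4]$, and let $h_1=\Phi^{-1}$ there. Then $P_1=X$ and $X^+=1$. The amounts are therefore independent of the indicators, and their law does not involve $f_X$.

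An indicator pattern with $k$ ones has probability $\mathbb E\{X^k(1-X)^{m-k}\}$. So the law of the recalls depends only on the first $m$ moments of $X$.

Let $L$ be the Legendre polynomial of degree $m+1$. On $[-1,1]$ it satisfies $|L|\le1$ and is orthogonal to all polynomials of lower degree. Hence $2$ and $2+L(4x-2)$ are distinct densities on $[1/4,3/4]$ with the same first $m$ moments. $\square$

In this example, people share a mean portion size and differ only in how often they eat the food. Requiring $\widetilde X$ to have a Lebesgue density, in place of (2), does not help. The same argument works with $\widetilde X_1=\Phi^{-1}(X)$ and an independent $X^+$ that is uniform on $[1,2]$.

### 2.3 Model Identifiability

**Assumptions 2.** **(A3)** For each $\ell\le q$, $P_\ell=\pi_\ell(X_\ell^+)$ for some unknown measurable function $\pi_\ell$. **(A4)** The errors have finite variances, $V$ is bounded, and $X_\ell^+$ is bounded for $\ell\le q$.

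Condition (A3) is empty when $q=0$. Under (2), it holds if each map $x\mapsto x/\Phi\{h_\ell(x)\}$ is one-to-one.

Condition (A4) holds for every model specified in Sections 2.2–2.4 of SPMC. There the intakes lie in bounded intervals, $h_\ell$ and $s_\ell^2$ are finite combinations of B-splines, and the error marginals are finite normal mixtures. The bounds need not be known.

**Theorem 1.** *Three recalls identify the class of models satisfying (A1)–(A4). Four recalls identify the class satisfying only (A2) and (A3). In both cases, if (2) holds, $f_X$ is identified as well.*

The proof is in Appendix B. The models in Proposition 1 satisfy (A4), so (A3) cannot be omitted from either statement.

The other natural correction is to assume what SPMC's argument needs.

**Assumption 3.** **(C)** If $\mathbb E\,g(\widetilde X)^2<\infty$ and $\mathbb E\{g(\widetilde X)\mid Y_1\}=0$, then $g(\widetilde X)=0$ almost surely.

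This follows from the injectivity on $L_1$ asserted in their proof.

**Theorem 2.** *Three recalls identify the class of models of Section 2.1 satisfying (C). If (2) holds, $f_X$ is identified as well.*

The proof is in Appendix C and is independent of the other appendices.

For a constant scale $V=v$, conditions (A2) and (A3) imply (C). Indeed, if $\mathbb E\{g(\widetilde X)\mid Y_1\}=0$, then testing against $e^{i\tau\cdot W_1}\prod_\ell I_{\ell,1}$ gives
$$
\varphi(v\tau)\,\mathbb E\Big\{g(\widetilde X)\,e^{i\tau\cdot X^+}\prod_\ell P_\ell\Big\}=0\qquad\text{for all }\tau.
$$
Since $\widetilde X$ is a function of $X^+$, Fourier uniqueness gives $g(\widetilde X)=0$.

For a varying scale, (A1)–(A4) do not imply (C). Take $q=0$, $p=1$ and standard normal errors. Let $X$ be $0$ or standard normal with equal probabilities, with scale $\sqrt2$ at $0$ and scale $1$ elsewhere. Then $Y_1$ is Normal$(0,2)$ both given $X=0$ and given $X\ne0$. So $g(X)=1(X=0)-1/2$ violates (C).

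## 3 Discussion

**Summary:** For the models that SPMC fit, their conclusion holds with three recalls once (A3) is added. Their motivating study has four recalls per subject, and for that design (A2) and (A3) suffice. Our proofs use neither the Gaussian copula nor any smoothness of the densities or scale functions.

**What Remains Open:** We do not know whether three recalls identify the class defined by (A1)–(A3) alone. In particular, for $q=0$ we prove SPMC's statement within the class (A4) and within the class (C). We neither prove nor refute it without such a restriction.

## Appendix

For $v\in(0,\infty)^d$ and $z\in\mathbb C^d$, write $v^z=\prod_\ell v_\ell^{z_\ell}$. A finite complex measure $\sigma$ on $(0,\infty)^d$ is determined by the integrals $\int v^{it}d\sigma$, $t\in\mathbb R^d$. This is Fourier uniqueness in the variable $\log v$. Put
$$
\Delta=|\epsilon_1-\epsilon_2|,\qquad M(t)=\mathbb E\,\Delta^{it}.
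$$
The coordinates of $\Delta$ are almost surely positive, because the errors have a density.

### Appendix A: Supplementary Results

**Lemma 1.** *Let $\sigma$ be a finite signed measure on $(0,\infty)^d$ with $\int v_\ell\,d|\sigma|<\infty$ for every $\ell$. If $\int v^{it}d\sigma=0$ for all $t$ in a nonempty open set, then $\sigma=0$. In particular, $M\ne0$ on a dense set.*

*Proof.* Start from an open box on which the integral vanishes. Fix all coordinates of $t$ except $t_\ell$, and replace $it_\ell$ by a complex variable $w$. The integral is continuous on $0\le\operatorname{Re}w\le1$, holomorphic inside, and zero on a boundary segment. By Schwarz reflection and the identity theorem it is zero throughout.

So the $\ell$th side of the box can be replaced by $\mathbb R$. Doing this for each $\ell$ in turn gives $\sigma=0$. For the last claim, take $\sigma$ to be the law of $\Delta$. $\square$

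The next lemma treats a known error law. For a finite measure $\nu$ on $\mathbb R^d\times(0,\infty)^d$, let $\Lambda_k\nu$ be the mixture, over $\nu(dx,dv)$, of the laws of $(x+v\epsilon_1,\dots,x+v\epsilon_k)$.

**Lemma 2.** *Fix an error law satisfying (A2).*

*(a) If $\Lambda_3\nu=\Lambda_3\nu'$, then $\nu=\nu'$.*

*(b) If $d=1$, $x$ is bounded under $\nu$ and $\nu'$, and $\Lambda_2\nu=\Lambda_2\nu'$, then $\nu=\nu'$.*

*Proof.* Let $\sigma=\nu-\nu'$.

(a) Put $\sigma_\tau(B)=\int e^{i\tau\cdot x}1(v\in B)\,d\sigma$. Testing against $e^{i\tau\cdot w_3}|w_1-w_2|^{it}$ gives
$$
M(t)\int v^{it}\varphi(v\tau)\,\sigma_\tau(dv)=0.
$$
By Lemma 1 and continuity, the integral vanishes for every $t$. Hence $\varphi(v\tau)\,\sigma_\tau(dv)$ is the zero measure. As $\varphi$ has no zeros, $\sigma_\tau=0$ for every $\tau$, and so $\sigma=0$.

(b) We show by induction on $n\ge0$ that $\int x^nb(v)\,d\sigma=0$ for every bounded measurable $b$. Testing against $e^{i\tau w_1}|w_1-w_2|^{it}$ gives
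$$
\int e^{i\tau x}\,v^{it}\,\mathbb E(e^{i\tau v\epsilon_1}\Delta^{it})\,d\sigma=0.
$$
By the induction hypothesis, we may subtract $\sum_{k<n}(i\tau x)^k/k!$ from $e^{i\tau x}$. Divide by $\tau^n$ and let $\tau\to0$. Dominated convergence gives $M(t)\int x^nv^{it}d\sigma=0$. Cancelling $M$ as in (a) completes the induction.

Since $x$ is bounded, we may sum the exponential series to get $\int e^{i\tau x}b(v)\,d\sigma=0$. Thus $\sigma=0$. $\square$

### Appendix B: Proof of Theorem 1

Take $m=3$ for the first statement and $m=4$ for the second. Consider two models in the class with the same law of $(Y_1,\dots,Y_m)$, and mark the second by primes. Call a quantity *common* if it is the same in both models. For $c\in(0,\infty)^d$, we may replace $(V,\epsilon)$ by $(V/c,c\epsilon)$ in either model without changing the law of $(\widetilde X,Y_1,\dots,Y_m)$.

**Step 1: Removing the zeros.** Let $A$ be the event that all the indicators equal one. It is observable and has positive probability, and on it $W_1,\dots,W_m$ are observed. Conditioning on $A$ reweights the law of $\widetilde X$ by $\prod_\ell P_\ell^m$. It leaves the errors unchanged in law and independent of $\widetilde X$. In Steps 2 and 3 we work conditionally on $A$.

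**Step 2: The scales.** We show that, after rescaling, $a(t)=\mathbb E\,V^{it}$ is common for $t$ near $0$. Put $D=|W_1-W_2|=V\Delta$, so that $\mathbb E\,D^{it}=a(t)M(t)$. Every expectation by which we divide is positive at the origin, and hence nonzero nearby.

*Three recalls.* Rescale both models so that each error coordinate has variance one. Fix $\ell$ and a small $t$, and define
$$
G=(W_{\ell,3}-W_{\ell,2}-\kappa D_\ell)D^{it},\qquad
\kappa=\frac{\mathbb E\{(W_{\ell,3}-W_{\ell,2})D^{it}\}}{\mathbb E(D_\ell D^{it})}.
$$
The constant $\kappa$ is common, so $G$ is the same function of the data in both models. By (1),
$$
G=V_\ell V^{it}g,\qquad g=(\epsilon_{\ell,3}-\epsilon_{\ell,2}-\kappa\Delta_\ell)\Delta^{it}.
$$
The factor $\mathbb E(V_\ell V^{it})$ cancels from the ratio defining $\kappa$, which shows that $\mathbb E\,g=0$. Also $\mathbb E(\epsilon_{\ell,3}\,g)=M(t)$, because $\epsilon_{\ell,3}$ has mean zero and variance one and is independent of $(\epsilon_1,\epsilon_2)$. Therefore, as $\tau\to0$,
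$$
\frac{\mathbb E(e^{i\tau W_{\ell,3}}G)}{i\tau}
=\mathbb E\Big\{e^{i\tau X_\ell^+}\,\frac{e^{i\tau V_\ell\epsilon_{\ell,3}}-1}{i\tau}\,G\Big\}
\longrightarrow \mathbb E(V_\ell^2V^{it})\,M(t).
$$
The equality uses $\mathbb E(G\mid\widetilde X)=0$. The convergence is dominated by $V_\ell^2|\epsilon_{\ell,3}\,g|$, which is integrable by (A4).

Dividing by $\mathbb E\,D^{it}$ shows that $\mathbb E(V_\ell^2V^{it})/\mathbb E\,V^{it}$ is common. With $V$ and $V'$ taken independent, this says
$$
\mathbb E\{(V_\ell^2-V_\ell'^{\,2})(VV')^{it}\}=0\qquad\text{for }t\text{ near }0.
$$
By Lemma 1, the measure $B\mapsto\mathbb E\{(V_\ell^2-V_\ell'^{\,2})1(VV'\in B)\}$ is zero. Integrating $v^{2n}$ against it, for $n\in\{0,1,2,\dots\}^d$, gives
$$
\mathbb E(V_\ell^2V^{2n})\;\mathbb E(V'^{\,2n})=\mathbb E(V_\ell'^{\,2}V'^{\,2n})\;\mathbb E(V^{2n}).
$$
This holds for every $\ell$, so by induction $\mathbb E\,V^{2n}$ is common for every $n$. The bounded vector $(V_1^2,\dots,V_d^2)$ is determined in law by its moments. Hence the law of $V$ is common, and so is $a$.

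*Four recalls.* For small $t$ and $u$, the ratio
$$
\frac{\mathbb E(D^{it}\,|W_3-W_4|^{iu})}{\mathbb E\,D^{it}\;\mathbb E\,D^{iu}}=\frac{a(t+u)}{a(t)a(u)}
$$
is common. So $\rho=a'/a$ satisfies $\rho(t+u)=\rho(t)\rho(u)$ near $0$. Its logarithm is continuous and locally additive, hence linear there. Since $\rho(-t)=\overline{\rho(t)}$, we have $\rho(t)=c^{it}$ near $0$ for some $c\in(0,\infty)^d$. Rescaling the second model by $c$ gives $a'=a$ near $0$.

**Step 3: The errors.** For each $\ell$, let $R_\ell>0$ and $\Theta_\ell$ be the length and direction of the planar vector $(\epsilon_{\ell,1}-\epsilon_{\ell,3},\ \epsilon_{\ell,2}-\epsilon_{\ell,3})$. The corresponding differences of the $W_j$ have length $V_\ell R_\ell$ and the same direction. So for every Borel set $B$, the product
$$
a(t)\,\mathbb E\{R^{it}1(\Theta\in B)\}
$$
is common. Cancel $a(t)$ near $0$ and apply Lemma 1, noting that $\mathbb E\,R_\ell<\infty$. This shows that the law of $(R,\Theta)$ is common, and hence so is the law of $(\epsilon_1-\epsilon_3,\epsilon_2-\epsilon_3)$.

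The characteristic function of this pair is $\varphi(t)\varphi(u)\varphi(-t-u)$. By (A2) we may form the ratio $\chi$ of the two models' error characteristic functions, and it satisfies
$$
\chi(t)\chi(u)\chi(-t-u)=1.
$$
Setting $u=0$ gives $\chi(-t)=1/\chi(t)$, so $\chi(t+u)=\chi(t)\chi(u)$. Both error laws have mean zero, so $\chi(t/n)=1+o(1/n)$ for fixed $t$. Thus $\chi(t)=\chi(t/n)^n\to1$, and the error law is common.

**Step 4: The amounts and probabilities.** We return to unconditional laws. Let $\nu$ be the law of $(X^+,V)$ weighted by $\prod_\ell P_\ell^m$. The law of $(W_1,W_2,W_3)$ restricted to $A$ is $\Lambda_3\nu$. So $\nu$ is common by Lemma 2(a).

It remains to remove the weight. Fix $\ell\le q$, and let $\nu_k$ be the law of $(X_\ell^+,V_\ell)$ weighted by $P_\ell^k$. For $k\le m$, the law of $(W_{\ell,1},\dots,W_{\ell,k})$ restricted to $\{I_{\ell,1}=\dots=I_{\ell,k}=1\}$ is observable. It equals $\Lambda_k\nu_k$, formed with the $\ell$th error marginal.

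Hence $\nu_m$ and $\nu_{m-1}$ are common. This follows from Lemma 2(a) when the index is at least three, and from Lemma 2(b) and (A4) when it is two. By (A3),
$$
\pi_\ell=\frac{d\nu_m}{d\nu_{m-1}}=\pi_\ell'\qquad\nu_{m-1}\text{-almost everywhere}.
$$
Since the probabilities are positive, $\pi_\ell$ and $\pi_\ell'$ agree almost surely under both models.

Dividing $\nu$ by $\prod_\ell\pi_\ell^m$ now shows that the law of $(X^+,V,P_1,\dots,P_q)$ is common. As $\widetilde X_\ell=\Phi^{-1}(P_\ell)$ for $\ell\le q$, this law and the error law determine the law of $(\widetilde X,Y_1)$. Finally, (3) gives $f_X$. $\square$

**Remark (zero scales).** The theorem also holds if the scales may vanish. On $A$, the set $J=\{\ell:V_\ell>0\}$ is observed, since it almost surely equals $\{\ell:W_{\ell,1}\ne W_{\ell,2}\}$. Condition on $J$, and add independent standard normal noise to each amount outside $J$. This gives a model with positive scales, to which Steps 2 and 3 and Lemma 2(a) apply. Normalizing $\mathbb E|\epsilon_{\ell,1}|=1$ makes the resulting scalings agree across the different $J$.

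In Step 4, the part of $\nu_k$ on $\{v=0\}$ is read directly from $W_{\ell,1}$ on $\{W_{\ell,1}=W_{\ell,2}\}$, and Lemma 2 gives the rest. Given $J$, the recalls involve only the error coordinates in $J$, so the conclusion follows as before.

### Appendix C: Proof of Theorem 2

Take two models satisfying (C), with latent laws $\mu$ and $\mu'$ and the same law of $(Y_1,Y_2,Y_3)$. For bounded measurable real $f$, put $Kf=\mathbb E\{f(Y_1)\mid\widetilde X\}$, and define $K'f$ likewise. Condition (C) says that these functions are dense in $L_2(\mu)$ and $L_2(\mu')$, respectively. By conditional independence,
$$
\langle Kk\cdot Kf,\,Kg\rangle_\mu=\mathbb E\{f(Y_1)g(Y_2)k(Y_3)\}=\langle K'k\cdot K'f,\,K'g\rangle_{\mu'}.
$$
Taking $k=1$ shows that $Kf\mapsto K'f$ is well defined and extends to an isometry $T:L_2(\mu)\to L_2(\mu')$ with $T1=1$. For general $k$, the functions $Kk$ and $K'k$ are bounded, so the identity and density give
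$$
T(Kk\cdot u)=K'k\cdot Tu\qquad\text{for all }u\in L_2(\mu).
$$
Iterating from $u=1$ gives $T(\prod_rKk_r)=\prod_rK'k_r$ for any $k_1,\dots,k_n$. Taking inner products with $1=T1$,
$$
\int\prod_rKk_r\,d\mu=\int\prod_rK'k_r\,d\mu'.
$$
Mixed moments determine the joint law of bounded variables. So the random probability measure $Q=\Pr(Y_1\in\cdot\mid\widetilde X)$ has the same distribution in both models.

The mean vector of $Q$ consists of $P_\ell$ and $P_\ell X_\ell^+$ for $\ell\le q$, and of $X_\ell^+$ for $\ell>q$. Hence $\widetilde X$ is the same measurable function of $Q$ in both models. The law of $(\widetilde X,Q)$ is therefore the same in both, and so is the law of $(\widetilde X,Y_1)$. Again (3) gives $f_X$. $\square$
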